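# WHAT DO ITS LOSSES ON TEXT REVEAL ABOUT A MIXTURE-OF-EXPERTS TRANSFORMER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strongest identifiability theorem for deep transformers compares dense networks on a continuum of inputs. Language models are observed on finitely many token sequences, and many of them route tokens discontinuously among experts. We study bias-free pre-norm decoders with rotary embeddings, optional QK-normalization and attention sinks, top-$k$ SwiGLU experts and untied embeddings. The vocabulary size and the number of active neurons per block must exceed the width. We prove three results for almost every weight setting, against every competitor of the same architecture. First, if the competitor has exactly the same per-token losses on an arbitrary corpus of documents with a start token, then from the second block on it has the same residual states, up to one rotation, and runs the same experts. This can fail only on a set of contexts whose size is polynomial in the model size and context length, however large the corpus. Second, if the corpus is large and exercises the experts enough, the losses determine all blocks after the first up to an explicit symmetry group. Third, on soft tokens and under mild conditions on the numbers of experts, this group accounts for the entire fibre of the network. The proofs use the Ax–Schanuel theorem to turn agreement of observations into agreement under interventions.

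## 1 INTRODUCTION

An explanation of a language model refers to hidden states, heads and experts. If another model with the same behaviour had different ones, the explanation would describe an accident of implementation. Anonymous (2026) lists weight changes that preserve the function of deployed transformers, and proves the list complete for one plain attention layer. That paper leaves three gaps. Completeness is not established for a whole network. It is not established for QK-normalization, sinks or mixtures of experts. And identification needs an open set of inputs, so it is open what the states that a model actually reaches determine globally. Konda (2026) closes the first gap for dense LLaMA-style decoders evaluated on real combinations of token embeddings.

**Text and routing.** The other two gaps belong together. On text no input can be varied continuously, so analytic continuation in the input is unavailable. With routing, each expert sees only the contexts that the model sends to it, so one cannot rely on specially designed prompts either. What is needed is a theorem about arbitrary sets of contexts. We prove one, and it uses a single number per context: the probability of the token that comes next.

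**Contributions.** All results concern the architectures of Section 3 and Lebesgue-almost every weight setting. The competitor is any model of the same architecture.

- **Equal losses force equal computations** (Section 4.1). On all but polynomially many contexts of any corpus, exact agreement of losses implies agreement of residual states, selected experts and mixing weights after the first block (Theorem 4.1).
- **Enough text determines the weights** (Section 4.2). Under a counting condition on the corpus and its routing, all blocks after the first are identified up to symmetry (Theorem 4.2). Some condition on expert usage is necessary, and so is the exclusion of the first block.
- **The symmetry group is complete** (Section 4.3). On soft tokens we determine the whole fibre of a deep mixture-of-experts decoder, when at least two experts are selected and there are not too many experts for the width and vocabulary (Theorem 4.5).

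## 2 RELATED WORK

**Identifiability of networks.** Reading parameters from complex singularities goes back to Sussmann (1992) and Fefferman (1994). Single attention layers are treated by Anonymous (2026) and Kim & Kim (2026), single rotary layers by Tran et al. (2026), and single expert layers by Tran et al. (2025). The closest result is that of Konda (2026). It has explicit algebraic hypotheses and allows tied embeddings, which ours does not. It does not cover routing, QK-normalization or sinks, and gives only numerical evidence for discrete tokens. We borrow from it the primality of softmax denominators and the use of inputs of large norm.

**Finitely many observations.** Sontag (2002) shows that $2D+1$ generic experiments distinguish the behaviours of an analytic model with $D$ parameters. Sarangi et al. (2026) prove results of this kind for attention stacks. Our inputs are discrete and arbitrary, and genericity is placed on the weights. Extraction attacks recover weights from chosen token queries (Carlini et al., 2024; arXiv:2612.30743). The latter work notes that a discrete domain may admit further equivalences.

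**Transcendence.** We use the theorem of Ax (1971) in the form given by Kirby (2010). Applying it to generic real parameters follows Bays et al. (2010), and our bookkeeping uses the predimension of Zilber (2005). Marcotte & Bruna (2026) use Ax's theorem to study interpolation by attention networks.

## 3 PRELIMINARIES

**The model.** Vectors are rows. Write $\nu(x)=x/\mathrm{rms}(x)$, where $\mathrm{rms}(x)^2$ is the mean square of the entries plus a fixed $\varepsilon>0$. Gains of residual normalizations are folded into the weights that follow them. There are $V$ tokens and $L\ge2$ blocks of width $d$. The state $x_0$ is a row of the embedding matrix $W_E$. Sublayer $\ell=1,\dots,2L$ reads $u=\nu(x_{\ell-1})$ and adds its output to $x_{\ell-1}$ to give $x_\ell$. The logit of token $y$ is $\nu(x_{2L})\cdot U_y$.

Odd sublayers are causal attention layers with $H$ heads, in equal groups that share $W^K$ and $W^V$. A query state $u$ gives a key state $\bar u$ at offset $\Delta\ge0$ the score

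$$S_h(u,\bar u,\Delta)=\frac{uM_{h,\Delta}\bar u^\top}{\rho^Q_h(u)\,\rho^K_h(\bar u)},\qquad M_{h,\Delta}=W_h^QG_qR^\Delta G_k(W_h^K)^\top/\sqrt{d_k}.$$

With QK-normalization, $\rho_h^Q(u)=\mathrm{rms}(uW_h^Q)$, $\rho_h^K(u)=\mathrm{rms}(uW_h^K)$, and $G_q,G_k$ are diagonal gains shared within the layer. Without it, all four equal one. The matrix $R$ rotates $d_k/2$ coordinate planes by distinct angles in $(0,\pi)$. One angle, $\omega$, is an irrational multiple of $\pi$; the usual top frequency is $\omega=1$. The *slots* of a head are the visible positions, with values $\bar uN_h$ where $N_h=W_h^VW_h^O$, and optionally a sink, with a learned score and value $0$. The head outputs the softmax average of its values.

Even sublayers have $E$ experts of $J$ neurons each. They select the set $\mathcal S$ of the $k$ experts with largest $u\cdot r_i$ and output

$$\sum_{i\in\mathcal S}p_i\sum_{j\le J}\sigma(u\cdot g_{ij})\,f_{ij}(u),\qquad f_{ij}(u)=(u\cdot g_{ij})(u\cdot l_{ij})\,o_{ij}.$$

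Here $\sigma$ is the logistic function and $p$ is the softmax of $(u\cdot r_i)_{i\in\mathcal S}$. Dense models have $E=k=1$. We assume throughout

$$2\le d_k<d,\qquad d_v\le d,\qquad V>d,\qquad kJ>d.$$

The Mixtral and Qwen3-MoE architectures are instances. The weights form a vector $\theta\in\mathbb R^D$. Primes denote a competitor.

**Corpora.** A *context* is a token sequence that begins with a fixed start token, which does not recur in it. A *corpus* is a finite prefix-closed set $T$ of contexts, of length at most $n$, with one target token $y_w$ for each $w\in T$. Two models have the *same losses* if $p_{\theta'}(y_w\mid w)=p_\theta(y_w\mid w)$ for all $w\in T$. We write $x_\ell(w)$ for the state at the last position of $w$, and set

$$s=L\big(Hn+k(J+1)\big)+V,\qquad B=n\big((D+1)s+nHV^2\big).$$

**Symmetries.** Let $\mathcal G$ be generated by the following changes.

1. An orthogonal change $Q$ of residual basis, and a common shift of the $U_y$.
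2. Permutations of experts, of neurons in an expert, of head groups, and of heads in a group.
3. Rescalings $(l,o)\mapsto(\lambda l,o/\lambda)$, and a common shift of a block's router vectors.
4. One value–output gauge in $GL(d_v)$ per head group.
5. Without QK-normalization: one query–key gauge commuting with $R$ per head group.
6. With QK-normalization: reciprocal scaling of $G_q$ and $G_k$ on a rotary plane; negating a plane in the queries and keys of one group; negating a gain with its weight columns; and the *quarter-turn*. The last replaces every $W^Q,W^K$ of a layer by $W^QP,W^KP$ and each gain matrix $G$ by $P^\top GP$, where $P$ rotates one plane by $\pi/2$.

Substitution shows that these preserve the function away from routing ties. Most appear in Anonymous (2026); the quarter-turn does not.

## 4 CONTRIBUTIONS

### 4.1 Equal losses force equal computations

**Theorem 4.1 (Identifiability on any corpus).** *For almost every $\theta$, the following holds for every corpus and every $\theta'$ with the same losses on it. There are $Q\in O(d)$, a permutation $\Pi$ of the vocabulary, and a set of at most $B$ exceptional contexts, such that at every other context $w$:*

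*(i) $x'_\ell(w)=x_\ell(w)Q$ for $2\le\ell\le2L$. Moreover $\Pi y_w=y_w$, and $p_{\theta'}(\Pi y\mid w)=p_\theta(y\mid w)$ for all $y$.*

*(ii) In blocks $2,\dots,L$, once $Q$ is undone, the experts selected by $\theta'$ have the same weights as those selected by $\theta$, up to reordering and rescaling of neurons. Their mixing weights and the differences of their router vectors agree.*

*(iii) In blocks $2,\dots,L$, under a matching of heads independent of $w$, $N'_h=Q^\top N_hQ$. Matched heads have the same attention weights, up to a permutation of the earlier positions whose prefixes are exceptional.*

*Proof idea (Appendices A.1–A.4).* Once the selected experts are fixed, a forward pass consists of algebraic operations and exponentials. For generic $\theta$, the exponentials computed after the first sublayer, over all contexts, are algebraically independent. The competitor has $D$ parameters and can therefore arrange only $D$ algebraic coincidences. At most contexts it must obtain the right loss by computing the same exponentials, up to multiplicative recombination. An algebraic identity among independent numbers remains true when they are replaced by variables. So the two models agree under all interventions on the softmax and sigmoid inputs at that position. These interventions sweep the hidden states through open sets, and we peel off the sublayers from the output down.

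### 4.2 A corpus that exercises the experts determines the weights

Say that $T$ *covers* $\theta$ if:

- more than $4B$ contexts have an extension by two tokens in $T$;
- in each block after the first, every expert is selected at more than $B$ contexts;
- in each such block, the graph joining experts that are selected together at more than $B$ contexts is connected.

For a dense model only the first condition matters, and it does not depend on $\theta$.

**Theorem 4.2 (Weights from losses).** *For almost every $\theta$, if $T$ covers $\theta$ and $\theta'$ has the same losses on $T$, then some element of $\mathcal G$ takes blocks $2,\dots,L$ of $\theta'$ to those of $\theta$. It also matches the unembeddings, up to a permutation that fixes every token that is a target more than $B$ times.*

**Corollary 4.3 (Approximate fits).** *Let $\theta$ and $T$ be as in Theorem 4.2. If the per-token losses of a bounded sequence of weight vectors converge on $T$ to those of $\theta$, then every limit point of the sequence satisfies the conclusion of that theorem.*

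**Proposition 4.4 (What a corpus can miss).** *For almost every $\theta$, each of the following yields a competitor outside $\mathcal G\cdot\theta$ with the same losses.*

*(a) Some expert is selected at fewer than $J$ contexts; its output vectors can change.*

*(b) Some block's experts split into two classes that are never selected together; the router vectors of one class can shift.*

*(c) The contexts use fewer than $d/(H+1)$ distinct tokens; the gates of the first block can change.*

Case (c) does not depend on the number of contexts, so no lower bound on that number alone can identify the first block in general.

### 4.3 The symmetry group is complete

A *soft token* is a vector $Z\in\mathbb R^V$, embedded as $ZW_E$. Say that $\theta'$ computes the same function as $\theta$ if their next-token distributions agree on every finite sequence of soft tokens at which $\theta$ has no routing tie.

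**Theorem 4.5 (Completeness of $\mathcal G$).** *Suppose also that $E\le d+1$, that $V>LE$, and that $k\ge2$ or $E=1$. For almost every $\theta$, the weights that compute the same function are exactly $\mathcal G\cdot\theta$.*

*Proof idea (Appendix A.6).* Put one auxiliary generic block in front of both models and use its outputs as soft tokens. The first block becomes the second, and Theorem 4.2 applies.

### 4.4 Consequences for interpretability claims

Anonymous (2026) proposes invariance under known symmetries as a necessary test for a claim about the function. Under the hypotheses of Theorem 4.5, invariance under $\mathcal G$ is also sufficient.

Theorems 4.1 and 4.2 concern behaviour on text alone. After the first block, the losses determine inner products of residual states at non-exceptional contexts. On a covering corpus they also determine which of those contexts share an expert. The proof gives a causal statement as well. On a covering corpus, overwrite the last-position state of a non-exceptional context, anywhere after the first block, by $x$ in one model and $xQ$ in the other. Barring ties, the resulting predictions at that position agree up to $\Pi$.

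## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The theorems concern exact real arithmetic, and Corollary 4.3 has no rate. The excluded null set contains all rational weight vectors. The results thus hold almost surely after an arbitrarily small Gaussian perturbation of a checkpoint, but certify no stored file. We do not claim that $B$ is sharp. It is about $10^{18}$ for Qwen3-30B-A3B with $n=64$, which is far below the number of possible prompts but above any training corpus. We identify the embeddings and the first block only on soft tokens. Biases, tied embeddings, clamped units and sublayer-output normalization are not treated. We report no experiments.

**Conclusion.** For generic weights in these architectures, a model of the same shape cannot reproduce the losses on a large corpus by a different computation after the first block, except on a bounded number of contexts. Whether that number can be reduced to order $D$ remains open.

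## A PROOFS

### A.1 Exponents and clamping

Every exponential in the model belongs to a softmax *unit*: a head, a router restricted to the selected experts, a sigmoid (two slots, with logits $0$ and $u\cdot g$), or the output softmax. Choose a reference slot in each unit. For a head take the current position, for a sigmoid the logit $0$, and for the output the target. The other logits minus the reference logit are the unit's *exponents*. A router with $k=1$ has none and is ignored.

Exponents in sublayer $\ell$ have *level* $\ell$, and those of the output have level $2L+1$. Level-1 exponents depend only on a head, at most two tokens and an offset, so a model has at most $nHV^2$ of them in total. Let $z_w\in\mathbb R^{s_w}$ list the exponents of level at least 2 at the last position of $w$, in order of level. Then $s_w\le s$. The number at each level is the same for $\theta$ and $\theta'$, whichever experts they select.

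For $t\in\mathbb R^{s_w}$, *clamp* the computation by feeding these units $t$ in place of $z_w$. Keep the selected experts, the first sublayer and all earlier positions fixed. This defines states $x_\ell(t)$, the exponents $z(t)$ that those states would produce, and the target probability

$$F(t)=\Big(1+\sum_{y\ne y_w}e^{t_y}\Big)^{-1}.$$

The actual computation is recovered at $t=z_w$. These functions are real-analytic in $t$ and semialgebraic in $e^t$. The level-$\ell$ part of $z(t)$ depends only on levels below $\ell$.

We use one elementary fact about semialgebraic sets.

**(P)** If a semialgebraic set defined over $K\subset\mathbb R$ contains a point whose coordinates are algebraically independent over $K$, then it contains a neighbourhood of that point.

Indeed, no non-zero polynomial in a quantifier-free description of the set vanishes there.

### A.2 Generic weights

For $A\subset\mathbb R$, let $\mathrm{ecl}(A)$ be the set of coordinates of nonsingular solutions of square systems of exponential-polynomial equations over $A$. It is a field closed under $\exp$. It is countable when $A$ is, because such solutions are isolated.

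Kirby (2010, Theorems 1.1 and 1.2) proves that $\mathrm{ecl}$ is a pregeometry, and that for every ecl-closed $K_0$ and every finite tuple $z$,

$$\operatorname{trdeg}(z,e^z/K_0)-\operatorname{ldim}_{\mathbb Q}(z/K_0)\ \ge\ \dim_{\rm ecl}(z/K_0).\tag{1}$$

Here $\operatorname{ldim}_{\mathbb Q}(z/K_0)$ is the dimension of the rational span of $z$ in $\mathbb R/K_0$. We take $K_0$ to be the closure of $\varepsilon$ and the entries of $R$.

**Lemma A.1.** *For almost every $\theta$, the following hold for every corpus.*

**(G1)** *Every finite real tuple $z$ satisfies $\operatorname{trdeg}(z,e^z/K_0(\theta))\ge\operatorname{ldim}_{\mathbb Q}(z/K_0)$.*

**(G2)** *The entries of all the $z_w$ are jointly $\mathbb Q$-linearly independent modulo $K_0$ and the level-1 exponents of $\theta$.*

**(G3)** *Let $|w|\ge2$ and $2\le\ell\le2L$. If $c$ and $m$ are non-zero rational vectors supported on levels $\ell$ and $\ell+1$ respectively, then $\partial_c(m\cdot z(t))\ne0$ at $t=z_w$.*

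**(G4)** *The following non-degeneracy conditions hold.*

- *At each context there are no routing ties, and $f_{ij}(u)\neq0$ for the active neurons. After the first block, each head's values at the visible positions are distinct and non-zero.*
- *In a block, any $d$ gate vectors are independent, and so are any $d$ output vectors. No non-empty sum of distinct maps $f_{ij}$ vanishes identically.*
- *$W_E$ and all attention factors have full rank, and $uM_{h,0}u^\top\not\equiv0$. Within a layer, the $N_h$ are distinct, different groups have different key column spaces, and any QK gains are non-zero with distinct absolute values.*
- *The $U_y$ affinely span $\mathbb R^d$, and their pairwise distances are distinct.*

*Proof.* **(G1).** By countability and Fubini, almost every $\theta$ has $\dim_{\rm ecl}(\theta/K_0)=D$. Apply (1) to $(\theta,z)$. The numbers $\theta$ contribute at most $D$ to the transcendence degree. Over $K_0(\theta,z,e^z)$, the numbers $e^\theta$ contribute at most $\operatorname{ldim}(\theta,z/K_0)-\operatorname{ldim}(z/K_0)$. Subtracting gives (G1).

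For the other conditions, fix a corpus and freeze a choice of experts at each context. There are countably many such choices, and each makes the computation analytic on $\mathbb R^D$. Each condition excludes the zeros of countably many analytic functions. It suffices to show that none of these vanishes identically.

**A test family.** Take all embeddings orthogonal to the basis vector $e_3$. Let the first sublayer have a single non-zero output row $\tau e_3$. Then $x_1(w)=x_0(w)+\tau\alpha_we_3$, where $\alpha_w$ is one coordinate of an attention average.

We can make the numbers $\alpha_w^2/(\|x_0(w)\|^2+d\varepsilon)$ non-zero and distinct. Each can clearly be non-zero, so by analyticity it suffices to separate one pair $w\ne\bar w$. Because of the start token, they differ at some offset $\Delta$ from the end that is visible in both. Embed the token of $w$ at that offset as $e_1+e_2$, and all others as $e_1-e_2$. Let queries and keys read $e_1$ so that the score at offset $\Delta'$ is $\lambda\cos(\omega(\Delta'-\Delta))$. Let the value read $e_1+e_2$. As $\lambda\to\infty$, using the gains if necessary, $\alpha_w$ has a positive limit and $\alpha_{\bar w}\to0$.

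With such a choice,

$$\phi_w(\tau):=\nu(x_1(w))\cdot e_3=\pm\sqrt d\,\frac{\tau}{\sqrt{\tau^2+\kappa_w}}$$

for distinct $\kappa_w>0$. The radicands are squarefree and pairwise coprime, so distinct squarefree products of their roots are independent over $\mathbb R(\tau)$. The squares $\phi_w^2$ have distinct poles. Hence the $\phi_w$ are linearly independent over $\mathbb R$, and so are the products $\phi_w\phi_{\bar w}$ over unordered pairs, squares included.

**(G2).** Given a non-trivial rational combination, let $\ell\ge2$ be its highest level. Write its level-$\ell$ part as a combination of logits, with coefficients summing to zero in each unit. This part vanishes when the reading weights and sink scores of level $\ell$ vanish, and lower levels do not depend on those weights. So it suffices to make this part non-zero. Use the test family and set the output weights of sublayers $2,\dots,\ell-1$ to zero.

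At an expert or output level, choose a gate, router or unembedding vector that has a non-zero coefficient at some context. Set it to $e_3$ and the others to zero. The result is a non-trivial combination of the $\phi_w$.

At an attention level, some head has a non-zero coefficient on a position. For it take $W^Q=\lambda e_3^\top q$ and $W^K=\lambda e_3^\top\bar q$, with $qR^\Delta\bar q^\top\ne0$ for all $\Delta<n$. Take unit gains, and set all other queries and the sink scores to zero. The coefficient of $\lambda^2$ at $\lambda=0$ is a non-trivial combination of the $\phi_w\phi_{\bar w}$, with $\bar w$ a prefix of $w$.

**(G3).** Again silence sublayers $2,\dots,\ell-1$. Give sublayer $\ell$ a single non-zero output row $\eta e_3$, so that its clamped output is $\eta\,\xi(t)e_3$ for a scalar $\xi$. Let $\psi$ be $m\cdot z$ as a function of the last position's state, with earlier states taken at $\eta=0$. Then

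$$\partial_c(m\cdot z)=\eta\,\partial_c\xi\;\partial_{e_3}\psi(x_1(w))+O(\eta^2).$$

Choose the reading weights of level $\ell+1$ as for (G2). Then $\psi$ depends only on $\phi=\nu(x)\cdot e_3$, and $\partial_{e_3}\phi>0$. The derivative $d\psi/d\phi$ is either a non-zero constant or, to leading order in $\lambda$, a non-trivial combination of the $\phi_{\bar w}$.

It remains to make $\partial_c\xi$ non-zero. Extend $c$ by zero on reference slots, and let $\bar c$ be its mean over a unit.

For attention, use a head on which $c\neq0$, with zero scores and a value reading $e_3$. Then $\partial_c\xi$ is proportional to $\sum_j(c_j-\bar c)\phi_{w_{\le j}}$, summed over positions. These coefficients cannot all vanish, since the sum over all slots is zero and $c$ is not constant.

For experts, take zero routers and a neuron with $(c_i-\bar c,c_{ij})\ne(0,0)$, and set $g_{ij}=l_{ij}=e_3$. Then $\partial_c\xi=\xi\,[c_i-\bar c+c_{ij}(1-\sigma(\phi_w))]$.

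In both cases the required factors are non-zero for generic $\tau$ and small $\lambda$.

**(G4).** The first item follows from the test family. Each of the others excludes a proper algebraic set. □

By (G1) and (G2), the entries of all the $e^{z_w}$ are algebraically independent over $K_0(\theta)$ and the level-1 exponentials. Indeed, every exponent of $\theta$ is algebraic over $K_0(\theta)$ and earlier exponentials. So (G1) forces the exponentials of a basis of the exponents modulo $K_0$ to be independent. We call this property **(G5)**.

### A.3 From observations to interventions

Fix $\theta$ as in Lemma A.1 and a competitor with the same losses. For later use, Appendices A.3–A.5 allow the competitor two freedoms. It may select any $k$ experts at each context. It may also apply an affine map to the stream after its first block, in which case $x'_2$ denotes the result. We require only that its parameters, including that map, have transcendence degree at most $D$ over $K_0(\theta)$.

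**Lemma A.2 (Transfer).** *For all but at most $B$ contexts $w$, we have $|w|\ge3$ and there are $A\in GL_{s_w}(\mathbb Q)$ and $\beta\in\mathbb R^{s_w}$ such that, for all $t$,*

$$F'(At+\beta)=F(t),\qquad z'(At+\beta)=Az(t)+\beta.\tag{2}$$

*Proof.* **A budget of $D$ coincidences.** Let $\Gamma\subset\mathbb R$ be a $\mathbb Q$-space containing $K_0$ with finite codimension. Let $K(\Gamma)$ be the field of reals algebraic over $K_0(\theta,\theta',\Gamma,e^\Gamma)$, and put

$$\delta(\Gamma)=\operatorname{trdeg}\big(K(\Gamma)/K_0(\theta)\big)-\dim_{\mathbb Q}(\Gamma/K_0).$$

Then $\delta\ge0$ by (G1), and $\delta(K_0)\le D$. Adjoining an element $z\in K(\Gamma)\setminus\Gamma$ leaves $\delta$ unchanged if $e^z$ is transcendental over $K(\Gamma)$, and lowers it by one otherwise. So $\delta$ never increases when exponents of either model are adjoined in order of computation.

For prefix-closed $W\subset T$, let $\Gamma_W$ be spanned by $K_0$, all level-1 exponents of both models, and the entries of $z_w,z'_w$ for $w\in W$. Define $\Theta_W\subset\Gamma_W$ in the same way from $\theta$ alone. Call a context $w\notin W$ whose proper prefixes lie in $W$ *free* over $W$ if $\delta(\Gamma_{W\cup\{w\}})=\delta(\Gamma_W)$.

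**At a free context the competitor needs every exponent.** We claim that if $w$ is free and $|w|\ge2$, then

$$\operatorname{span}_{\mathbb Q}z_w\subset\Gamma_W+\operatorname{span}_{\mathbb Q}z'_w.\tag{3}$$

Suppose not. Adjoin the entries of $z_w$ in order to the right side. Let $z_*$ be the last one that enlarges the space, and let $\Gamma$ be the space just before it. Then $z_*\in K(\Gamma)$, and by freeness $e^{z_*}$ is transcendental over $K(\Gamma)$. Also $z_w=z_*c+\gamma$, with $c$ non-zero and rational and $\gamma$ having entries in $\Gamma$. Thus all entries of $z_w$ lie in $K(\Gamma)$. So does $F(z_w)$, because it equals the competitor's probability.

Along $t=(\log Y)c+\gamma$, the equations $z(t)=z_w$ and $F(t)=F(z_w)$ are semialgebraic in $Y$ over $K(\Gamma)$. They hold at $Y=e^{z_*}$, hence nearby by (P). Therefore $\partial_cz=0$ and $\partial_cF=0$ at $z_w$.

Let $\ell$ be the lowest level on which $c$ is non-zero. If $\ell\le2L$, this contradicts (G3). If $\ell=2L+1$, it gives $\sum_yc_ye^{(z_w)_y}=0$, contradicting (G5). This proves (3).

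**Counting.** Build $T$ one context at a time, by increasing length, and track the *excess* $\dim(\Gamma_W/\Theta_W)$. It starts at most at $nHV^2$. Adding $w$ raises the dimension of $\Theta_W$ by exactly $s_w$, by (G2). It raises that of $\Gamma_W$ by at most $2s_w$, and by at most $s_w$ when (3) holds. At most $D$ additions are not free, and only one context has length one. So the excess never exceeds $nHV^2+(D+1)s=B/n$.

At each length, first add contexts that are not free over the current set, for as long as any exist, and declare them exceptional. Let $W$ be the resulting set. Every remaining context of that length is free over $W$.

Declare such a context exceptional too if the entries of $z_w$ are dependent modulo $\Gamma_W$. Each of these contexts supplies a non-trivial combination of its exponents lying in $\Gamma_W$. By (G2), the combinations are independent modulo $\Theta_W$, so there are at most $B/n$ of them. Now add all remaining contexts of this length and continue.

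Finally, declare exceptional the at most $V$ contexts of length at most two. If $n\le2$ we are done. Otherwise the total is at most $D+V+(n-2)B/n\le B$.

**The identities.** A non-exceptional $w$ is free over its set $W$, and $z_w$ is independent modulo $\Gamma_W$. So the entries of $e^{z_w}$ are algebraically independent over $K(\Gamma_W)$. Since $z'_w$ also has $s_w$ entries, (3) gives $z'_w=Az_w+\beta$, with $A$ rational and invertible and $\beta$ having entries in $\Gamma_W$. The equations (2) are semialgebraic in $e^t$ over $K(\Gamma_W)$ and hold at $t=z_w$. By (P) and analyticity they hold everywhere. □

### A.4 Theorem 4.1

Partition the coordinates of $t\in\mathbb R^m$ into units. A unit $(t_1,\dots,t_r)$ has the probability vector $\mathrm{softmax}(0,t_1,\dots,t_r)$. Call a vector-valued function *multi-affine* if it is a polynomial of degree at most one in each unit's probability vector.

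**Lemma A.3 (Matching units).** *Let $\Phi$ and $\Phi'$ be multi-affine for two partitions, and let $\Phi$ depend on each of its units. Suppose $\Phi(t)=\Phi'(At+\beta)$ with $A\in GL_m(\mathbb Q)$ and $\beta$ real. Then the units, and the slots within them, can be matched so that the probability vectors coincide.*

*Proof.* Work in the domain $\mathcal R$ spanned over $\mathbb C$ by the exponentials of rational linear forms in $t$. Its invertible elements are the monomials.

A denominator $Z=1+e^{t_1}+\dots+e^{t_r}$ with $r\ge2$ is prime in $\mathcal R$. Indeed, any divisibility relation lies in a Laurent polynomial ring in variables $Y_a=e^{t_a/q}$. There $1+Y_1^q+\dots+Y_r^q$ is irreducible by Eisenstein's criterion. The same applies in the coordinates $t'=At+\beta$.

Write $\Phi=P/\prod Z$ and $\Phi'=P'/\prod Z'$, so that $P\prod Z'=P'\prod Z$. Fix a unit of $\Phi$. For suitable real values of the other coordinates, $P$ is proportional to $v_0+\sum_je^{t_j}v_j$ with the $v_j$ not all equal. So $P$ does not vanish identically on $\{Z=0\}$.

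If $r\ge2$, it follows that $Z$ divides some $Z'$. Newton polytopes add under multiplication, so $Z'$ has at least three terms and is prime. Thus $Z'$ is a monomial times $Z$, which matches the slots and their probabilities.

If $r=1$, with coordinate $t_a$, some $Z'$ vanishes on the hyperplane $t_a=\mathrm i\pi$. The linear parts of the logits in $Z'$ are affinely independent, so at most two of them coincide on this hyperplane. Hence $Z'$ has exactly two terms, and its coordinate is $t'_b=\kappa t_a+\beta_b$. Taking real parts gives $\beta_b=0$.

We have mapped units injectively to units of the same size, so the map is a bijection. In the two-slot case, varying $t_a$ alone now gives $v_0+\sigma(t_a)v_1=v'_0+\sigma(\kappa t_a)v'_1$ for some vectors with $v_1\ne0$. Comparing poles gives $\kappa=\pm1$. □

*Proof of Theorem 4.1.* Fix $w$ as in Lemma A.2. Evaluate primed quantities at $t'=At+\beta$.

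**Step 1: the states fill open sets.** For $\ell\ge2$, the map $t\mapsto x_\ell(t)$ has rank $d$ on a dense open set. For even $\ell$, vary the sublayer's sigmoids and use (G4). For odd $\ell$, clamp the weights on the current position close to zero, so that $x_{\ell-1}\mapsto x_\ell$ has Jacobian close to the identity. Analyticity gives density.

**Step 2: $A$ respects levels.** We show by induction that rows of level $\ell$ are supported on levels at most $\ell$. Suppose such a row $a$ has highest level $\ell'>\ell$, and take a non-zero rational $c$ on level $\ell'-1$. By induction, the levels of $t'$ below $\ell$ do not move along $c$, so $\partial_cz'_a=0$. But $\partial_c(Az)_a\ne0$ by (G3), contradicting (2).

So $A$ is block triangular with invertible diagonal blocks. Fixing the lower levels of $t$ fixes those of $t'$.

**Step 3: the last state.** By (2), $\sum e^{t'_y}=\sum e^{t_y}$ over $y\ne y_w$. Independence of exponentials gives $t'_{\Pi y}=t_y$ for a permutation $\Pi$ fixing $y_w$. The second identity in (2) then gives, for $x=x_{2L}$,

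$$\nu(x')\cdot(U'_{\Pi y}-U'_{y_w})=\nu(x)\cdot(U_y-U_{y_w}).$$

The differences on the right span $\mathbb R^d$, and $\nu(x)$ fills an open set. Hence $\nu(x')=\nu(x)Q$ for an invertible $Q$. Inverting $\nu$,

$$x'\sqrt{1+q(x)}=xQ,\qquad q(x)=\frac{\|x\|^2-\|xQ\|^2}{d\varepsilon}.$$

Vary only the $kJ$ sigmoid inputs of the last sublayer, now over $\mathbb C$. Both $x$ and $x'$ are meromorphic in them, by Step 2. So $1+q(x)$ is the square of a meromorphic function.

The state $x$ is affine in the sigmoids, each of which is a local biholomorphism onto $\mathbb C\setminus\{0,1\}$. Since $kJ>d$ and the output vectors are in general position, no sigmoid is constant on a fibre of this affine map. Thus $x$, off its poles, is a submersion onto $\mathbb C^d$. If $q\ne0$, the complex quadric $q=-1$ is non-empty and $dq\neq0$ on it. Then $1+q(x)$ has a simple zero, which a square cannot have.

So $Q$ is orthogonal and $x'_{2L}=x_{2L}Q$. Rotate the competitor so that $Q=I$.

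We now descend. Suppose $x'_\ell=x_\ell$ for all $t$, with $\ell\ge3$. Write $x=x_{\ell-1}$, $x'=x'_{\ell-1}$ and $u=\nu(x)$. Fix the lower levels of $t$ near their actual values. By (G4), Lemma A.3 applies to level $\ell$. The matching is determined by $A$, so it does not depend on those lower values. Matched logit differences in $t$ and $t'$ therefore agree as affine functions of all of $t$. By (2), the corresponding differences in $z(t)$ and $z'(t')$ agree too.

**Step 4: an expert sublayer.** The routers are matched to each other. For $k\ge3$ this follows from their size. For $k=2$, the router coordinate of $\theta$ has non-zero mixed derivatives with at least two other coordinates, which no sigmoid coordinate of the competitor can have.

Label the competitor's units by the matching. Then $p'_i=p_i$, and $t'_a=\pm t_a$ for each neuron $a$. The functions $p_i$ and $p_i\sigma(t_a)$, over all $i$ and $a$, are linearly independent. The coefficients of $p_i\sigma(t_a)$ show that matched neurons lie in matched experts and that $f'_a(\nu(x'))=\pm f_a(u)$. Let $I_i$ be the set of neurons of expert $i$ with a minus sign. The coefficient of $p_i$ gives

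$$x'=x+\sum_{a\in I_i}f_a(u).$$

Also $\nu(x')\cdot g'_a=\pm u\cdot g_a$. As in Step 3, this implies $\nu(x')=uP$ for a matrix $P$. Thus

$$\nu\Big(x+\sum_{a\in I_i}f_a(\nu(x))\Big)=\nu(x)P$$

on an open set, and hence for all $x\in\mathbb R^d$. The sum is bounded, so letting $x\to\infty$ along rays gives $P=I$. Since $\nu$ is injective, the sum vanishes identically, and $I_i$ is empty by (G4).

Therefore $x'=x$. As $u$ fills an open set, we obtain $g'_a=g_a$, $l_a'^\top o'_a=l_a^\top o_a$, and $r'_i-r'_j=r_i-r_j$ for selected $i,j$.

**Step 5: an attention sublayer.** Label heads by the matching, and let $\pi_h$ match the slots of head $h$. The heads' probability vectors vary independently, so their values satisfy

$$v'_{h,\pi_h(j)}-v_{h,j}=b_h\quad\text{for all }j,\qquad x-x'=\sum_hb_h=:b.$$

Now vary the lower levels. Only values at the current position can change. There are at least three slots, so for some $j$ neither $j$ nor $\pi_h(j)$ is the current position. Hence $b_h$ is constant.

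The value $\nu(x)N_h$ is not constant, so $\pi_h$ fixes the current position. This gives

$$\nu(x-b)N'_h=\nu(x)N_h+b_h$$

on an open set, hence everywhere. Letting $x\to\infty$ along opposite rays gives $N'_h=N_h$ and $b_h=0$. So $x'=x$. Matched slots have equal values, and their score differences agree as functions of $u$. In particular, matched heads compute the same function of the last position's state.

The descent ends with $x'_2(t')=x_2(t)Q$ for all $t$, in the competitor's original basis.

**Step 6: consistency across contexts.** Step 3 shows that $U'_{\Pi y}-U_yQ$ does not depend on $y$. Two contexts therefore yield an isometry of the set $\{U_y\}$, which is trivial by (G4). So $Q$ and $\Pi$ do not depend on $w$. Neither does the matching of heads, since the $N_h$ are distinct.

At a sink, and at a position with a non-exceptional prefix, both models have the same value. The values of $\theta$ are distinct, so $\pi_h$ fixes these slots. This proves (i)–(iii). □

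### A.5 Theorem 4.2, Corollary 4.3 and Proposition 4.4

*Proof of Theorem 4.2.* Undo $Q$. The claim about the unembedding follows from Step 6 and Theorem 4.1(i).

**Experts.** Each expert of $\theta$ is selected at a non-exceptional context, so it has a copy in $\theta'$. Distinct experts have distinct gates, so the copies exhaust the $E$ experts of $\theta'$. Router differences agree along the edges of a connected graph. Hence the routers differ by a common shift.

**Independent key states.** Choose one two-token extension for each of more than $4B$ contexts. This gives triples consisting of a context, a child and a grandchild. An exceptional context lies in at most three triples, so more than $B\ge d$ triples contain none.

For even $\ell$, the states $x_\ell(w)$ at any $d$ distinct contexts are linearly independent. Indeed, each state is a surjective affine function of its own level-$\ell$ sigmoid values. Their determinant is therefore a non-zero polynomial in those values, and it does not vanish by (G5).

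**Scores.** Fix a head after the first block. By Steps 5 and 6, for $d$ independent vectors $\bar u$, for $\Delta=1,2$, and for all $u$,

$$S'(u,\bar u,\Delta)-S'(u,u,0)=S(u,\bar u,\Delta)-S(u,u,0).$$

The first terms are odd in $u$ and the second are even, so they agree separately. Sink scores then agree as well.

Under QK-normalization, the linear terms at $u=0$ give

$$M'_\Delta\bar u^\top/\rho'^K(\bar u)=M_\Delta\bar u^\top/\rho^K(\bar u).$$

This vector is non-zero for some $\bar u$, so the odd identity gives $\rho'^Q=\rho^Q$. The even identity now shows that $\rho'^K/\rho^K$ is a rational function. The irreducible quadratic $(\rho^K)^2$ must then divide $(\rho'^K)^2$. Both equal $\varepsilon$ at zero, so $\rho'^K=\rho^K$.

With or without normalization, we conclude that $M'_1=M_1$ and $M'_2=M_2$.

**Factors.** Put $\tilde W^Q=W^QG_q$ and $\tilde W^K=W^KG_k$. Full-rank factorizations are unique up to an invertible matrix. So $M'_1=M_1$ gives

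$$\tilde W'^Q=\tilde W^QX,\qquad R(\tilde W'^K)^\top=X^{-1}R(\tilde W^K)^\top.$$

Then $M'_2=M_2$ gives $XR=RX$, and thus $\tilde W'^K=\tilde W^KX^{-\top}$. Key column spaces distinguish the groups, so the matching preserves groups and there is one $X$ per group. Likewise $N'_h=N_h$ gives one value–output gauge per group. This finishes the case without QK-normalization.

With it, $\rho'^Q=\rho^Q$ means $W'^Q(W'^Q)^\top=W^Q(W^Q)^\top$, which gives

$$X^\top G_q^2X=G_q'^2.$$

On each rotary plane $X$ is a scaled rotation. The two squared gains differ and the right side is diagonal, so the angle is a multiple of $\pi/2$. The right side is common to all groups, so the scale and the angle modulo $\pi$ are common too.

Gain scalings, quarter-turns and plane negations therefore reduce to $X=I$ in every group. Then $G_q'^2=G_q^2$, and similarly $G_k'^2=G_k^2$. The remaining signs are removed by negating gains with their columns. □

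*Proof of Corollary 4.3.* Along a convergent subsequence, pass to a further subsequence on which the selected experts are constant on the finite set $T$. With that selection frozen, the limit has exactly the losses of $\theta$. The proofs above allow the competitor any selection. □

*Proof of Proposition 4.4.* In (a), choose a non-zero $\lambda\in\mathbb R^J$ orthogonal to the expert's activation vectors at all contexts that select it. Add $\lambda_jb$ to its $j$-th output vector, for any $b\in\mathbb R^d$.

In (b), add a small common vector to the routers of one class. There are no ties, so selections and mixing weights are unchanged.

In (c), the states $x_1(w)$ lie in the span of the embeddings and head values of the tokens used, which is a proper subspace. Add a vector orthogonal to it to a gate of the first block.

No state on the corpus changes. An element of $\mathcal G$ that fixes $W_E$ has $Q=I$, and so only permutes the finitely many quantities $g$, $l^\top o$ and $r_i-r_j$. Each construction varies one of them continuously, and hence leaves the orbit. □

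### A.6 Theorem 4.5

Let $\theta'$ compute the same function as $\theta$. Choose $W_E^+$ with $W_E^+W_E=I_d$, and any $\zeta$ with $\zeta W_E=0$. Take an auxiliary embedding table and an auxiliary block. At each position, feed their output $x$ to both models as the soft token $xW_E^++\zeta$.

The first composite is an ordinary model $\hat\theta$ with $L+1$ blocks. The second is a competitor that applies the affine map

$$x\mapsto xW_E^+W'_E+\zeta W'_E\tag{4}$$

after its first block. It shares its embedding table with $\hat\theta$, and (4) has $d^2+d\le Vd$ coefficients. So it satisfies the requirement of Appendix A.3.

**Coverage.** Since $E\le d+1$, the router vectors of each block of $\theta$ are almost surely affinely independent. For each block and each $i<E$, choose a direction in which experts $i$ and $i+1$ rank strictly first and second. Since $V>LE$, we can give each such direction to a different non-start token of the auxiliary table.

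Sublayer outputs are bounded independently of their inputs. If these embeddings are long enough, every context ending in such a token therefore selects both of its experts. This remains true on an open set of auxiliary weights. By Fubini, for almost every $\theta$ we can choose the auxiliary weights in this set so that $\hat\theta$ satisfies Lemma A.1. In particular $\hat\theta$ has no ties on any context, so the two composites have the same losses.

Let $T$ contain all contexts of length at most $n$. Their number grows exponentially in $n$, while the bound $B$ for $\hat\theta$ grows polynomially. For large $n$, the corpus covers $\hat\theta$, and the targets can be chosen so that every token occurs more than $B$ times.

**Conclusion.** Theorem 4.2 now matches all $L$ blocks of $\theta$ and $\theta'$, and their unembeddings with $\Pi$ the identity, by an element of $\mathcal G$ with rotation $Q$.

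The descent in Appendix A.4 shows that (4) equals $x\mapsto xQ$ on an open set. Hence $W_E^+W'_E=Q$ and $\zeta W'_E=0$. Every $Z\in\mathbb R^V$ has the form $(ZW_E)W_E^++\zeta$ with $\zeta W_E=0$, so $W'_E=W_EQ$. Thus $\theta'\in\mathcal G\cdot\theta$. The converse was noted in Section 3. □
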